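\documentclass[final]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.28in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textsc{Nonparametric Identification of Mixed Causal-Noncausal Quantile Autoregressions under Rank Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time series in which $y_t$ is an unknown function of $r\geq1$ lags, $s\geq1$ leads and a nonseparable i.i.d.\ shock. All models are smooth, stable and increasing in the shock, with nonvanishing outermost slopes. Under full support and two rank conditions, the law of the series determines $(r,s)$ and the whole function among all such models of total order at most $r+s$. No instrument or functional form is needed, and on the real line the rank conditions hold generically. Identification comes from a failure of the Markov property that purely causal, purely noncausal and constant-coefficient autoregressions cannot display. Among linear quantile autoregressions for positive series, local linear independence of the coefficient functions and the constant suffices. Among additive-error models with full support the first rank condition suffices, even if the errors are Gaussian. A strongly consistent selection criterion on compact classes of models follows.
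\end{abstract}

\section{Motivation}

Autoregressions with both lags and leads are a standard description of bubbles and of forward-looking behaviour. Their identification theory concerns linear filters with constant coefficients and rests on non-Gaussian errors (Breidt, Davis, Lii and Rosenblatt, 1991; Lanne and Saikkonen, 2011; Gouri\'eroux and Zako\"ian, 2015). Hecq and Sun (2019) open a different route. They run the quantile autoregression of Koenker and Xiao (2006), whose slopes depend on the rank of the shock, in direct and in reverse time, and they compare the two fits. They leave the identification of mixed models open. Jin (2023) uses quantile autoregressions to test causality against mixed alternatives, which again have constant coefficients.

This paper puts lags and leads in the same quantile equation and asks whether the data determine that equation. There are two reasons to expect a negative answer. First, a Markov process has nonlinear quantile representations in both directions of time, so dropping the functional form destroys identification for pure models. Second, in a mixed model every observation generally depends on every shock. The regressors are endogenous, and distant lags are not instruments.

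We nevertheless obtain a positive answer for smooth and stable models with nonvanishing outermost slopes and full support. Under one rank condition the process is not Markov of any order, and the numbers of lags and leads are identified among models that are no longer than the true one. Under a second rank condition the whole equation is identified among these models, and with it the structural shocks. The proof writes the joint density as a product of matrices and recovers these matrices from the law up to changes of basis. The rank conditions then eliminate the changes of basis.

The closest ideas come from finite systems of equations. Spirtes (1995) observes that nonlinear feedback can destroy conditional independences that hold in linear systems. Mooij, Janzing, Heskes and Sch\"olkopf (2011) use the Jacobian of a feedback loop to identify, generically, the graph of two equations with additive Gaussian noise. For nonseparable systems, Matzkin (2008) relies on observed exogenous variables. Zheng, Ng and Zhang (2022) rely on sparsity of the map from shocks to observations. Neither is available here. The comparison of two matrix products in the Appendix follows the realization theory of Sch\"utzenberger (1961), which has a well-known counterpart for hidden Markov chains (Ito, Amari and Kobayashi, 1992).

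Section~2 recalls the existing models. Section~3 introduces the mixed quantile autoregression (MQAR hereafter) and derives its density. Section~4 contains the identification theorems, Section~5 gives a model selection criterion, and Section~6 concludes.

\section{Causal and noncausal autoregressions}

With $L$ the backshift operator, the classical MAR($r,s$) model is
\begin{equation}
\pi(L)\phi(L^{-1})y_t=\varepsilon_t, \label{MAR}
\end{equation}
where $\varepsilon_t$ is i.i.d.\ and the polynomials $\pi$ and $\phi$, of degrees $r$ and $s$, have no zero in the closed unit disc. Gaussian errors leave the split between $\pi$ and $\phi$ unidentified. The causal quantile autoregression is
\begin{equation}
y_t=c(u_t)+\theta_1(u_t)y_{t-1}+\dots+\theta_p(u_t)y_{t-p}, \label{QCAR}
\end{equation}
where $u_t$ is i.i.d.\ uniform on $(0,1)$ and the right-hand side increases in $u_t$. Hecq and Sun (2019) obtain its noncausal version by replacing the lags with leads.

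All these processes are Markov; see Gouri\'eroux and Jasiak (2022) for \eqref{MAR}. By the transformation of Rosenblatt (1952), a stationary Markov process of order $p$ with continuous conditional distributions satisfies both
\[
y_t=Q^{c}(u_t;y_{t-1},\dots,y_{t-p})\qquad\text{and}\qquad y_t=Q^{nc}(v_t;y_{t+1},\dots,y_{t+p}).
\]
Here $Q^c$ and $Q^{nc}$ are its conditional quantile functions, and each of $\{u_t\}$ and $\{v_t\}$ is i.i.d.\ uniform. Independence of the shocks alone therefore says nothing about the direction of time in these models.

\section{MQAR}

Fix a state space $I$, either $\R$ or $(0,\infty)$. For $r,s\geq0$ and $p:=r+s\geq1$, the MQAR($r,s$) model is
\begin{equation}
y_t=Q(u_t;\,y_{t-r},\dots,y_{t-1},\,y_{t+1},\dots,y_{t+s}),\qquad t\in\mathbb Z, \label{MQAR}
\end{equation}
with $u_t$ i.i.d.\ uniform on $(0,1)$. We call $p$ the total order and call the model \emph{mixed} if $r,s\geq1$. In a mixed model $Q$ is a structural quantile function and in general not a conditional one.

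A \emph{window} $x=(x_0,\dots,x_p)$ stands for $(y_{t-r},\dots,y_{t+s})$. Thus $x_r$ is the current value and $z:=(x_j)_{j\neq r}$ collects the regressors. Specifying $Q$ is equivalent to specifying the \emph{rank function}
\[
H(x):=\mathbf P\left[Q(u_t;z)\leq x_r\right],
\]
which returns the shock: $u_t=H(y_{t-r},\dots,y_{t+s})$. We write $H_j$, $H_{ij}$ and $Q_j$ for partial derivatives in the coordinates of $x$. A model is \emph{admissible} if it satisfies the following assumptions.

\begin{enumerate}
\item[(A1):] $Q:(0,1)\times\bar I^{\,p}\to I$ is $C^2$, $\partial_uQ>0$ and $\int_0^1\log^+|Q(u;0)|\,du<\infty$. The function $H$ is $C^1$ on $I^{p+1}$ with bounded gradient.
\item[(A2):] There are real polynomials $\pi,\phi$ of degrees at most $r,s$, without zeros in the closed unit disc, such that $\pi(L)\phi(L^{-1})y_t=y_t-\sum_{j\neq r}a_jy_{t-r+j}$ and
\[
\|1/\pi\|_1\,\|1/\phi\|_1\,\sup_{u,z}\sum_{j\neq r}|Q_j(u;z)-a_j|<1.
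\]
Here $\|\cdot\|_1$ is the sum of the absolute Taylor coefficients. If $I=(0,\infty)$ we require $\pi=\phi=1$.
\item[(A3):] $Q_0$ never vanishes if $r\geq1$, and $Q_p$ never vanishes if $s\geq1$.
\end{enumerate}

With $\pi=\phi=1$, the stability condition (A2) bounds the sum of the absolute slopes by a constant below one. Other choices cover every filter \eqref{MAR} with a nonzero coefficient on $y_t$, together with its small nonlinear perturbations. Assumption (A3) makes the orders exact.

On the open set $\Omega:=\{0<H<1\}$ the function $H$ is $C^2$, and $H_r>0$, $H_0H_p\neq0$ and $H_j=-Q_jH_r$ for $j\neq r$. The model has \emph{full support} if $\Omega=I^{p+1}$. For $x\in\Omega$ define an invertible $p\times p$ companion matrix by
\begin{equation}
S(x)e_1=-\sum_{j=1}^p\frac{H_j(x)}{H_0(x)}\,e_j,\qquad S(x)e_{j+1}=e_j\quad(1\leq j<p). \label{S}
\end{equation}
Its $r$-th compound matrix $\Lambda^rS(x)$ acts on $\Lambda^r\R^p$, a space of dimension $\binom pr$. A sequence is \emph{tempered} if $\log^+|y_t|=o(|t|)$. We abbreviate $y_{i:k}:=(y_i,\dots,y_k)$.

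\begin{theorem}[Existence and joint density]\label{thm:density}
An admissible model has almost surely a unique tempered solution. This solution is strictly stationary and ergodic. For $n\geq p$, the vector $y_{1:n}$ has the continuous density
\begin{equation}
f_n(y_{1:n})=\beta(y_{n-p+1:n})\,M(y_{n-p:n})\cdots M(y_{1:p+1})\,\alpha(y_{1:p}). \label{density}
\end{equation}
Here $M=\pm H_0\,\Lambda^rS$ on $\Omega$, with a fixed sign, and $M=0$ elsewhere. The column vector $\alpha$ and the row vector $\beta$ are continuous and do not depend on $n$.

Under full support, $f_n>0$ on $I^n$. In any case $f_n(y^*,\dots,y^*)>0$ whenever $y^*=Q(u;y^*,\dots,y^*)$ for some $u\in(0,1)$.
\end{theorem}

\begin{proof}
The proof is given in the Appendix, as are those of Section~4.
\end{proof}

The \emph{law} of a model is the law of this solution. For a pure model $M$ is a scalar, so the process is Markov. For an MQAR(1,1),
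\[
M=\pm\begin{bmatrix}H_1&-H_0\\ H_2&0\end{bmatrix},
\]
and the factors in \eqref{density} need not commute. This is the source of identification.

\section{Identification of mixed models}

\subsection{The nonparametric model}

Consider a mixed model and write $x=(x_0,m,x_p)$, with \emph{middle} $m\in I^{p-1}$. Both rank conditions hold $m$ fixed and let the most distant lag and lead vary.

\begin{enumerate}
\item[(A4):] For a dense set of $m$, there are no nonzero $w\in\R^{p-1}$ and functions $\xi,\eta$ such that
\begin{equation}
\xi(x_0)H_0(x)+\sum_{j=1}^{p-1}w_jH_j(x)+\eta(x_p)H_p(x)=0\qquad\text{for all }x_0,x_p\in I. \label{R1}
\end{equation}
\item[(A5):] For a dense set of $m$, the only continuous solutions of
\begin{equation}
\{\xi_1(x_0)-\eta_1(x_p)\}H_{0p}(x)+\eta_2(x_p)H_0(x)+\xi_2(x_0)H_p(x)=0\qquad\text{for all }x_0,x_p\in I \label{R2}
\end{equation}
are $\xi_1=\eta_1=\text{constant}$ and $\xi_2=\eta_2=0$.
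\end{enumerate}

Assumption (A4) asks for an essential interaction between $x_0$ and $x_p$. It fails if $H$ is a smooth function of two smooth indices, one free of $x_p$ and the other free of $x_0$. In particular it fails for \eqref{MAR}, as the Gaussian case requires.

\begin{theorem}[Nonparametric identification]\label{thm:main}
Let $Q$ be an admissible mixed MQAR($r,s$) with full support that satisfies (A4). Let $\tilde Q$ be any admissible MQAR($\tilde r,\tilde s$) with the same law and $\tilde r+\tilde s\leq r+s$. Then:
\begin{enumerate}
\item[(i)] the process is not Markov of any order;
\item[(ii)] $(\tilde r,\tilde s)=(r,s)$;
\item[(iii)] if $Q$ also satisfies (A5), then $\tilde Q=Q$.
\end{enumerate}
\end{theorem}

No rank condition is imposed on $\tilde Q$. By (i), no admissible pure model of any order has the same law. Among admissible mixed models with full support that satisfy (A4) and (A5), the law determines the model without any bound on the orders: apply the theorem to the longer of two candidates.

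The rank conditions are generic. In the Whitney $C^2$ topology, a basic neighbourhood of $H$ consists of the functions whose derivatives up to order two differ from those of $H$ by less than a given positive continuous function.

\begin{theorem}[Genericity]\label{thm:generic}
Let $I=\R$ and $r,s\geq1$. The rank functions of admissible MQAR($r,s$) models with full support form a nonempty open set in the Whitney $C^2$ topology. Assumptions (A4) and (A5) hold on a dense $G_\delta$ subset of this set.
\end{theorem}

\begin{remark*}
On a finite grid of values of $(x_0,x_p)$, equations \eqref{R1} and \eqref{R2} are finite linear systems. If $H$ is analytic and the support is full, each condition can be verified by finding one middle and one grid on which the system has only the trivial solutions. Indeed, the relevant minor is then nonzero on a dense set of middles and grids.
\end{remark*}

\subsection{Linear models with quantile-dependent coefficients}

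The direct mixed counterpart of \eqref{QCAR} is
\begin{equation}
Q(u;z)=c(u)+\sum_{j\neq r}\theta_j(u)x_j,\qquad I=(0,\infty). \label{linear}
\end{equation}
The state space is positive because on $\R$ monotonicity would force constant slopes. Here full support is not needed, and one elementary condition replaces (A4) and (A5).

\begin{enumerate}
\item[(A6):] The $p+2$ functions $1$, $c$ and $\theta_j$ $(j\neq r)$ are linearly independent on every open subinterval of $(0,1)$.
\end{enumerate}

\begin{theorem}\label{thm:linear}
Let $Q$ be an admissible mixed model of the form \eqref{linear} that satisfies (A6). Let $\tilde Q$ be any admissible model with the same law and $\tilde r+\tilde s\leq r+s$. Then conclusions (i) and (ii) of Theorem~\ref{thm:main} hold. If $\tilde Q$ is also of the form \eqref{linear}, then $\tilde Q=Q$.
\end{theorem}

For example, with $\Phi$ the standard normal distribution function, the theorem applies to
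\[
y_t=e^{\Phi^{-1}(u_t)}+(0.2+0.1u_t)\,y_{t-1}+(0.3+0.3u_t^2)\,y_{t+1}.
\]
The condition on $H$ in (A1) holds because $c'(u)\to\infty$ at both ends of $(0,1)$.

\subsection{Additive errors and the Gaussian case}

Let $I=\R$ and consider
\begin{equation}
y_t=g(y_{t-r},\dots,y_{t-1},y_{t+1},\dots,y_{t+s})+\varepsilon_t,\qquad \varepsilon_t=F^{-1}(u_t), \label{additive}
\end{equation}
with both $g$ and $F$ unknown.

\begin{theorem}\label{thm:additive}
Let $Q$ be an admissible mixed model of the form \eqref{additive} with full support that satisfies (A4). If an admissible model $\tilde Q$ of the same form has the same law and $\tilde r+\tilde s\leq r+s$, then $\tilde Q=Q$.
\end{theorem}

In this class (A4) involves $g$ only, so Gaussian errors are allowed. An example is
\[
y_t=0.3y_{t-1}+0.3y_{t+1}+0.1\sin(y_{t-1})\sin(y_{t+1})+\varepsilon_t,\qquad\varepsilon_t\sim\mathcal N(0,1).
\]
A failure of (A4) would give, after rescaling,
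\[
\xi(x_0)(3+\cos x_0\sin x_2)+\eta(x_2)(3+\sin x_0\cos x_2)=1.
\]
The points $(\pm\pi/2,\pi/2)$ give $\xi(\pi/2)=\xi(-\pi/2)$, and the points $(\pm\pi/2,0)$ then give $\eta(0)=0$. By symmetry $\xi(0)=0$, which contradicts the equation at the origin.

\section{A model selection criterion}

The sum of rescaled absolute residuals used by Hecq and Sun (2019) targets conditional quantiles, which in a mixed model generally differ from $Q$. We use instead the independence of the recovered shocks, in the spirit of Velasco (2022) and Gouri\'eroux and Jasiak (2023).

For each $(r',s')$ with $1\leq r'+s'\leq p$, take a set of rank functions of admissible MQAR($r',s'$) models that is compact under locally uniform convergence. Let $\Theta$ be the disjoint union of these sets. For $H'\in\Theta$ put $u_t':=H'(y_{t-r':t+s'})$. Let $\psi_1,\psi_2,\dots$ enumerate the monomials in finitely many variables, with $\psi_k$ defined on $[0,1]^{n_k}$. Given $y_{1:T}$, set
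\[
D_T(H'):=\sum_{k\geq1}2^{-k}\left|\frac1T\sum_t\psi_k(u'_{t+1},\dots,u'_{t+n_k})-\int_{[0,1]^{n_k}}\psi_k\right|,
\]
where the inner sum runs over the dates for which its term is observed. Let $\hat H_T$ be any minimizer of $D_T$ on $\Theta$.

\begin{corollary}\label{cor}
Suppose that the true model belongs to $\Theta$, is mixed of total order $p$, and either has full support and satisfies (A4), or is of the form \eqref{linear} and satisfies (A6). Then, almost surely, $\hat H_T$ has orders $(r,s)$ for all large $T$. If moreover Theorem~\ref{thm:main}(iii), \ref{thm:linear} or \ref{thm:additive} identifies the model within $\Theta$, then $\hat H_T\to H$ locally uniformly, almost surely.
\end{corollary}

\begin{proof}
Each summand is bounded and continuous on the compact metric space $\Theta$. By the uniform ergodic theorem (Ranga Rao, 1962), $D_T$ converges uniformly, almost surely, to the continuous function $D$ in which averages are replaced by expectations. Moments determine laws on cubes, so $D(H')=0$ exactly when $\{u_t'\}$ is i.i.d.\ uniform. In that case $\{y_t\}$ is the tempered solution of the model $H'$ with these shocks, and $H'$ has the true law. Since $D(H)=0$, every limit point of $\hat H_T$ is a zero of $D$. The identification theorems give both claims.
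\end{proof}

\section{Conclusions}

In the classical theory, lags are separated from leads by linearity together with non-Gaussianity. We have shown that nonlinear interaction between lags and leads can do the same work. For an admissible mixed quantile autoregression with full support and (A4)--(A5), the law of one series determines the orders, the equation and the shocks among all admissible models that are no longer. The linear and additive classes are identified under simpler conditions.

The rank conditions are sufficient, and we do not claim that they are necessary. Longer mixed competitors that violate them are not covered. Convergence rates and tests remain open, and \eqref{density} offers a likelihood on which to base them.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:density}}

\emph{Step 1: solutions on the line and on half-lines.} Put $\mathbf A:=\pi(L)\phi(L^{-1})$, $R:=Q-\sum_{j\neq r}a_jx_j$ and $\kappa:=\|1/\pi\|_1\|1/\phi\|_1$. Let $\rho$ be the supremum in (A2), so that $\kappa\rho<1$.

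Let $\mathbb T$ be $\mathbb Z$, $\{t\leq0\}$ or $\{t>n\}$, and let $\mathbf A_{\mathbb T}$ be the submatrix of $\mathbf A$ with indices in $\mathbb T$. It is the product, in a suitable order, of the triangular submatrices of $\pi(L)$ and $\phi(L^{-1})$. These are inverted by the submatrices of the inverse filters, whose coefficients decay geometrically. Hence, in the norm $\|v\|_\delta:=\sup_te^{-\delta|t|}|v_t|$, the operator $\mathbf A_{\mathbb T}^{-1}$ has norm at most $\kappa$ for $\delta=0$, and at most $\kappa+o(1)$ as $\delta\downarrow0$.

Fix the finitely many values $b$ outside $\mathbb T$ that enter the equations indexed by $\mathbb T$. These equations read
\[
y=\mathbf A_{\mathbb T}^{-1}\{R(y,b)+\text{a finitely supported linear term in }b\}.
\]
By (A1) and the Borel--Cantelli lemma, $\{Q(u_t;0)\}$ is almost surely tempered. This property is unaffected by changing finitely many shocks. The right-hand side is then a contraction in $\|\cdot\|_\delta$ for every small $\delta>0$. When $I=(0,\infty)$ it preserves nonnegative sequences. There is thus a unique tempered solution, and it takes values in $I$. On $\mathbb Z$ it is a measurable, shift-equivariant function of an i.i.d.\ sequence, hence stationary and ergodic.

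The difference $\Delta$ of the half-line solutions for $b$ and $b'$ satisfies
\[
(\mathbf A_{\mathbb T}-\mathbf B)\Delta=\mathbf C(b-b').
\]
Here $\mathbf B$ is a band matrix of averaged derivatives of $R$, with absolute row sums at most $\rho$, and $\mathbf C$ has finitely many nonzero entries, all uniformly bounded. The Neumann series shows first that the solution is Lipschitz in $b$. The entries of $\mathbf B$ and $\mathbf C$ are therefore continuous in $(b,b')$. By uniform convergence of the series, so are those of $(\mathbf A_{\mathbb T}-\mathbf B)^{-1}\mathbf C$. Each coordinate of the solution is thus $C^1$ in $b$, with a nonrandom bound on its gradient.

\emph{Step 2: change of variables.} Condition on the shocks outside $\{1,\dots,n\}$. Extend any $y_{1:n}\in I^n$ by the two half-line solutions, and define $U_t(y_{1:n}):=H(y_{t-r:t+s})$ for $1\leq t\leq n$. By Step~1, $U$ is $C^1$ and maps $O:=U^{-1}((0,1)^n)$ bijectively onto $(0,1)^n$. Outside $O$ some $U_t$ attains an extremum, so $\det DU=0$ there.

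On $O$, differentiating \eqref{MQAR} shows that $DU$ is a positive diagonal matrix times a matrix $\Sigma$. This $\Sigma$ is the Schur complement of the two half-line blocks in $\mathbf A-\mathbf B$, where $\mathbf B$ now holds the derivatives of $R$ along the whole solution. The two half-lines do not interact, since $n\geq p$.

Shrink $\mathbf B$ to zero, and then replace $\mathbf A$ by $\pi(\lambda L)\phi(\lambda L^{-1})$ with $\lambda$ decreasing from $1$ to $0$. The full operator and both half-line blocks remain invertible on bounded sequences. So $\Sigma$ remains invertible, and it ends as $\pi(0)\phi(0)$ times the identity. With $\epsilon$ the sign of $\pi(0)\phi(0)$, the conditional density of $y_{1:n}$ is therefore $\epsilon^n\det DU$, and it is positive exactly on $O$.

\emph{Step 3: factorization.} Write $\det DU$ as the coefficient of $dU_1\wedge\dots\wedge dU_n$. The first $r$ factors involve only $y_{1:p}$ and the left shocks. The last $s$ involve only $y_{n-p+1:n}$ and the right shocks. The others are nonrandom. By independence,
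\[
f_n\,dy_1\wedge\dots\wedge dy_n=\epsilon^n\,\omega^-\wedge dH(y_{1:p+1})\wedge\dots\wedge dH(y_{n-p:n})\wedge\omega^+ .
\]
The forms $\omega^-$ and $\omega^+$ are the expectations of the two outer products. They do not depend on $n$ and are continuous by dominated convergence.

Let $\omega$ be an $r$-form in $dx_0,\dots,dx_{p-1}$. On $\Omega$, substituting $-\sum_{j\geq1}(H_j/H_0)dx_j$ for $dx_0$ in $\omega$ does not change $\omega\wedge dH$. Hence
\[
\omega\wedge dH=dx_0\wedge\{(-1)^rH_0\,\Lambda^rS\,\omega\}+\text{terms without }dx_0,
\]
where the form in braces is read in $dx_1,\dots,dx_p$. This form is linear in $dH$, so it extends continuously by zero outside $\Omega$. Later factors do not contain $dx_0$, so the remaining terms do not contribute. Iterating gives \eqref{density}, with the signs absorbed in $M$ and $\alpha$.

\emph{Step 4: positivity.} Under full support $O=I^n$. For the last claim take $y_{1:n}=(y^*,\dots,y^*)$. By the contraction property, its extension differs from the constant sequence $y^*$, in $\|\cdot\|_\delta$, by at most a constant times
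\[
\sup_t e^{-\delta|t|}\,|Q(u_t;y^*,\dots,y^*)-y^*|.
\]
This is below any given positive number with positive probability. Indeed, the events for different $t$ are independent, each has positive probability, and their complements have summable probabilities. As $(y^*,\dots,y^*)\in\Omega$, the chosen point lies in $O$ with positive probability. \qed

\subsection*{Two lemmas}

We use three classical facts. Write $\mathfrak{sl}_p$ for the real $p\times p$ matrices of trace zero.
\begin{enumerate}
\item[(F1)] An arcwise connected subgroup of a Lie group is a connected, immersed Lie subgroup (Yamabe, 1950).
\item[(F2)] Every automorphism of $\mathfrak{sl}_p$ is $X\mapsto GXG^{-1}$ or $X\mapsto-GX^\top G^{-1}$ for some $G\in GL_p(\R)$. For $p=2$ the first form suffices (Jacobson, 1962, Chapters IX--X).
\item[(F3)] The representations $\Lambda^k\R^p$, $0\leq k\leq p$, of $\mathfrak{sl}_p$ are absolutely irreducible. They are pairwise nonisomorphic, except that $k=0$ and $k=p$ are both trivial (Fulton and Harris, 1991, Lecture 15).
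\end{enumerate}

Throughout this subsection $Q$ is admissible and mixed, and $J\subset I$ is an open interval such that
\begin{equation}
f_{p+1}>0\text{ on }J^{p+1},\text{ and (A4) holds with $J$ in place of $I$.} \label{standing}
\end{equation}
All coordinates range over $J$. By \eqref{density}, $J^{p+1}\subset\Omega$, and $\alpha$ and $\beta$ do not vanish on $J^p$.

Call $Y\in J^p$ a \emph{block}, and call it \emph{good} if $Y=(x_0,m)$ with $m$ in the dense set of (A4). Regard a window $x$ as an edge from the block $x^-:=x_{0:p-1}$ to the block $x^+:=x_{1:p}$. A \emph{walk} $\ell$ may use edges in either direction. Let $S_\ell$ be the ordered product of $S(x)$ over its forward steps and $S(x)^{-1}$ over its backward steps, and define $M_\ell$ likewise. The concatenation $Y_0Y$ of two blocks gives a forward walk from $Y_0$ to $Y$, and $S_{Y_0Y}$ and $M_{Y_0Y}$ are $C^1$ in $Y$.

Let $\mathcal G(Y)$ be the group of all $S_\ell$ for closed walks at $Y$ with equally many forward and backward steps. Then $\mathcal G(x^+)=S(x)\mathcal G(x^-)S(x)^{-1}$. At a constant block $(a,\dots,a)$, moving all coordinates of a walk linearly to $a$ deforms $S_\ell$ into the identity. So every $\mathcal G(Y)$ is arcwise connected. By (F1) it has a Lie algebra $\mathfrak h(Y)$.

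\begin{lemma}\label{lem:group}
Under \eqref{standing}:
\begin{enumerate}
\item[(a)] $\mathfrak h(Y)\supset\mathfrak{sl}_p$ for every block $Y$.
\item[(b)] If subspaces $N(Y)\subset\Lambda^r\R^p$ satisfy $M(x)N(x^-)\subset N(x^+)$ for all $x$, then they are all zero or all equal to $\Lambda^r\R^p$.
\item[(c)] The process is not Markov of any order.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put
\[
W:=\operatorname{span}(e_2,\dots,e_p),\qquad \mathfrak n:=\{X:\ XW=0,\ Xe_1\in W\}.
\]
Let $Y=(a,m)$ be good. Consider walks from $Y$ that go alternately forward and backward along edges with middle $m$. The closed ones of even length give a subgroup $\mathcal K\subset\mathcal G(Y)$. It is arcwise connected, as we see by moving all the outer coordinates $x_0,x_p$ to $a$. By \eqref{S} it fixes $W$ pointwise, so its Lie algebra $\mathfrak k$ annihilates $W$.

We claim that $\mathfrak n\subset\mathfrak k$. Otherwise $W\not\subset\mathfrak ke_1$, and some row vector $v$ vanishes on $\mathfrak ke_1$ but not on $W$. Then $v\mathfrak k=0$, so $v$ is fixed by $\mathcal K$. For an alternating walk $\ell$, the vector $vS_\ell^{-1}$ therefore depends only on the endpoint and the parity of $\ell$. We obtain row vectors $v^-(x_0)$ and $v^+(x_p)$ with $v^-(a)=v$ and
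\[
v^+(x_p)\,S(x_0,m,x_p)=v^-(x_0)\qquad\text{for all }x_0,x_p.
\]
Applied to $e_{j+1}$, this shows that $v^+_j(x_p)=v^-_{j+1}(x_0)$ is a constant $w_j$. We have $w\neq0$ because $v$ does not vanish on $W$. Applied to $e_1$, it gives \eqref{R1} with $\xi=v_1^-$ and $\eta=v_p^+$. This contradiction proves the claim.

Since $\mathfrak h(Y)=S_{Y_0Y}\mathfrak h(Y_0)S_{Y_0Y}^{-1}$ is continuous in $Y$, we get $\mathfrak n\subset\mathfrak h(Y)$ for every block. Now take any $Y$ and forward walks $\ell_k$ from $Y$ with $k-1$ steps, $1\leq k\leq p$. Put $v_k:=e_1^\top S_{\ell_k}$. By \eqref{S}, $v_k$ equals $e_k^\top$ plus a combination of $e_1^\top,\dots,e_{k-1}^\top$, so the $v_k$ form a basis. Moreover
\[
\mathfrak h(Y)\supset S_{\ell_k}^{-1}\,\mathfrak n\,S_{\ell_k}=\{q\,v_k:\ q\in\R^p,\ v_kq=0\}.
\]
In the dual basis these sets contain all off-diagonal matrix units, which generate $\mathfrak{sl}_p$.

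(b) Each $M(x)$ is invertible and every block leads forward to every other. Hence all $N(Y)$ have the same dimension, and the inclusions are equalities. So $N(Y)$ is invariant under $\Lambda^r\mathcal G(Y)$. Apply (a) and (F3).

(c) Fix a word $b\in J^k$, $k\geq p$, with first block $Y$ and last block $Y'$. For finite words $a,c$, possibly empty, \eqref{density} gives $f(abc)=\beta_c\,M_b\,\alpha_a$. Here $\alpha_a$ collects $\alpha$ and the matrices of the word $aY$, while $\beta_c$ collects $\beta$ and the matrices of $Y'c$.

As the blocks vary, the span of the $\alpha_a$ and the common kernel of the $\beta_c$ both satisfy the hypothesis of (b). The span is nonzero, hence everything. The kernel is proper, hence zero. The array $(f(abc))_{a,c}$ thus has rank $\binom pr\geq2$. The Markov property of order $k$ would give $f(abc)f(a'bc')=f(abc')f(a'bc)$ almost everywhere, hence everywhere by continuity. The rank would then be at most one.
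\end{proof}

\begin{lemma}\label{lem:rigid}
Assume \eqref{standing}, and let $\tilde Q$ be admissible with the same law and $\tilde p:=\tilde r+\tilde s\leq p$. Then $(\tilde r,\tilde s)=(r,s)$ and $J^{p+1}\subset\tilde\Omega$. There are nowhere vanishing $C^1$ functions $\gamma$ on $J^2$ and $k>0$ on $J^p$ such that, on $J^{p+1}$,
\begin{equation}
\tilde H_j=\mu_jH_j\quad(0\leq j\leq p),\qquad\text{where}\quad \mu_r=\frac{k(x^-)}{k(x^+)},\quad \frac{\mu_{j+1}}{\mu_j}=\gamma(x_j,x_{j+1}). \label{gauge}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: comparing the two products.} The continuous densities of the two models agree everywhere. Since $f_{p+1}>0$, we have $J^{\tilde p+1}\subset\tilde\Omega$. If $\tilde p<p$, let $\tilde S(x)$ and $\tilde M(x)$ depend on the first $\tilde p+1$ coordinates of $x$, and absorb the last $p-\tilde p$ matrices of the product in $\tilde\beta$. Both models are then described on the same blocks and edges.

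Let $P(Y)$ be the span of the pairs $(M_\ell\alpha(Y_0),\tilde M_\ell\tilde\alpha(Y_0))$ over all blocks $Y_0$ and all forward walks $\ell$ from $Y_0$ to $Y$. The dimension argument of Lemma~\ref{lem:group}(b) shows that $M(x)\oplus\tilde M(x)$ maps $P(x^-)$ onto $P(x^+)$.

The first projection of $P(Y)$ is nonzero, so by Lemma~\ref{lem:group}(b) it is $\Lambda^r\R^p$. Equality of the densities gives $\beta(Y)v=\tilde\beta(Y)\tilde v$ for $(v,\tilde v)\in P(Y)$. Hence $\{v:(v,0)\in P(Y)\}$ lies in the kernel of $\beta(Y)$, and it is zero by the same lemma. Thus $P(Y)$ is the graph of a linear surjection $\Gamma(Y)$ from its second projection $\tilde P(Y)$ onto $\Lambda^r\R^p$, and
\begin{equation}
\Gamma(x^+)\tilde M(x)=M(x)\Gamma(x^-)\qquad\text{on }\tilde P(x^-). \label{intertwine}
\end{equation}

\emph{Step 2: the total order.} Fix $Y$. The pairs $(S_\ell,\tilde S_\ell)$, over the walks that define $\mathcal G(Y)$, form a group. It is arcwise connected by the same deformation as before. Take its Lie algebra and replace both components by their traceless parts. This gives a Lie algebra $\mathfrak g(Y)\subset\mathfrak{sl}_p\oplus\mathfrak{sl}_{\tilde p}$, whose first projection is onto by Lemma~\ref{lem:group}(a).

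Write $X^{(r)}$ for the induced action of $X$ on $\Lambda^r\R^p$. Apply \eqref{intertwine} around closed walks and differentiate along one-parameter subgroups. For $(X,\tilde X)\in\mathfrak g(Y)$ we find that $\tilde X^{(\tilde r)}$ preserves $\tilde P(Y)$ and that
\begin{equation}
\Gamma(Y)\,\tilde X^{(\tilde r)}=(X^{(r)}+\tau\,\mathrm{Id})\,\Gamma(Y) \label{lie}
\end{equation}
for some scalar $\tau$. If $\tilde X=0$, then $X^{(r)}$ is scalar, and $X=0$ because $0<r<p$. The second projection is therefore injective, and
\[
p^2-1\leq\dim\mathfrak g(Y)\leq\tilde p^{\,2}-1.
\]
Hence $\tilde p=p$, and $\mathfrak g(Y)=\{(\sigma\tilde X,\tilde X):\tilde X\in\mathfrak{sl}_p\}$ for an automorphism $\sigma=\sigma_Y$.

\emph{Step 3: lags and leads.} Let $Y$ be good and $X\in\mathfrak n$. The pairs $(S_\ell,\tilde S_\ell)$ over the walks that define $\mathcal K$ form an arcwise connected group projecting onto $\mathcal K$. As $\mathfrak n\subset\mathfrak k$, its Lie algebra contains some $(X,\tilde X)$, and $\tilde XW=0$.

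The traceless part of $\tilde X$ is $\sigma^{-1}X$. It is nilpotent by (F2), and it acts on $W$ as the scalar $-\operatorname{tr}\tilde X/p$. So $\operatorname{tr}\tilde X=0$ and $\tilde X\in\mathfrak n$. We conclude that $\sigma\mathfrak n=\mathfrak n$.

An automorphism of the second form in (F2) maps $\mathfrak n$ to matrices whose ranges lie in one common line. The ranges of the matrices in $\mathfrak n$ fill $W$, so this form is excluded when $p\geq3$. Thus $\sigma$ is conjugation by some $G$. Since $W$ is the common kernel of $\mathfrak n$, we have $GW=W$.

By \eqref{lie} and (F3), $\tilde P(Y)=\Lambda^{\tilde r}\R^p$ and $\Gamma(Y)$ is bijective. Taking traces gives $\tau=0$. Then $\Gamma(Y)(\Lambda^{\tilde r}G)^{-1}$ is an isomorphism between the representations $\Lambda^{\tilde r}\R^p$ and $\Lambda^r\R^p$. By (F3) and Schur's lemma, $\tilde r=r$ and $\Gamma(Y)$ is a multiple of $\Lambda^rG$.

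\emph{Step 4: the change of basis is diagonal.} Fix a good block $Y_0$ with its matrix $G_0$, and put $G(Y):=S_{Y_0Y}G_0\tilde S_{Y_0Y}^{-1}$. This matrix is $C^1$ in $Y$, and $\sigma_Y$ is conjugation by it. Likewise $\Gamma(Y)=M_{Y_0Y}\Gamma(Y_0)\tilde M_{Y_0Y}^{-1}$ is $C^1$ and is a multiple of $\Lambda^rG(Y)$. A conjugation determines its matrix up to a scalar, so
\begin{equation}
G(x^+)\tilde S(x)=\lambda(x)S(x)G(x^-),\qquad\lambda(x)\neq0. \label{G}
\end{equation}
Also $G(Y)W=W$ for good $Y$, hence for all $Y$ by continuity. That is, $G_{1j}\equiv0$ for $j\geq2$. Applying \eqref{G} to $e_{j+1}$ gives, for $1\leq i,j<p$,
\[
G_{pj}(x^+)=0,\qquad G_{ij}(x^+)=\lambda(x)G_{i+1,j+1}(x^-).
\]
Every block occurs both as an $x^-$ and as an $x^+$. The zeros of the first and last rows therefore propagate along all off-diagonals, and $G=\operatorname{diag}(d_1,\dots,d_p)$ with $d_j(x^+)=\lambda(x)d_{j+1}(x^-)$.

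The ratios $q_j:=d_j/d_{j+1}$ satisfy $q_j(x^+)=q_{j+1}(x^-)$ for $j\leq p-2$. Iterating, $q_1(Y)$ equals the value of $q_{p-1}$ at any block that ends in $(Y_1,Y_2)$. So $q_1(Y)=\gamma(Y_1,Y_2)$ for some $\gamma$, and then $q_j(Y)=\gamma(Y_j,Y_{j+1})$.

Applying \eqref{G} to $e_1$ gives $\tilde H_j=\mu_jH_j$, with $\mu_0=\tilde H_0/H_0$ and $\mu_j=\mu_0\lambda\,d_1(x^-)/d_j(x^+)$ for $j\geq1$. These have the ratios stated in \eqref{gauge}. Finally, $\Gamma$ is diagonal, and the diagonal entry of $M$ at $e_1\wedge\dots\wedge e_r$ is $\pm H_r$. Let $k$ be the absolute value of the same entry of $\Gamma$. Then \eqref{intertwine} gives $\mu_r=k(x^-)/k(x^+)$.
\end{proof}

From now on $\gamma_j:=\gamma(x_j,x_{j+1})$.

\subsection*{Proof of Theorem~\ref{thm:main}}

Condition \eqref{standing} holds with $J=I$, so (i) and (ii) follow from the two lemmas.

For (iii), fix $m$ as in (A5). By \eqref{gauge}, each of $\mu_0$ and $\mu_p$ is a function of $x_0$ times a function of $x_p$. Moreover $\mu_p/\mu_0=\xi_1(x_0)/\eta_1(x_p)$, where $\xi_1:=\gamma_0\cdots\gamma_{p-2}$ and $\eta_1:=1/\gamma_{p-1}$. Equality of the mixed derivatives of $\tilde H$ means $\partial_0(\mu_pH_p)=\partial_p(\mu_0H_0)$. After multiplication by $\eta_1/\mu_0$ this becomes
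\[
(\xi_1-\eta_1)H_{0p}-(\eta_1\,\partial_p\log|\mu_0|)\,H_0+(\xi_1\,\partial_0\log|\mu_p|)\,H_p=0,
\]
which is of the form \eqref{R2}. By (A5), $\mu_0=\mu_p=\mu(m)$ depends on $m$ only. By continuity this holds for every $m$.

In particular $\gamma_0\cdots\gamma_{p-1}\equiv1$. Varying $x_0$ and then $x_p$ shows that $\gamma$ is constant, so $\gamma=\pm1$. Integrating in $x_0$ and $x_p$ gives $\tilde H=\mu(m)H+\nu(m)$. Let a prime denote the derivative in $x_r$, which is one of the coordinates of $m$. Since $\tilde H_r=\gamma^r\mu H_r$,
\[
(1-\gamma^r)\mu H_r+\mu'H+\nu'=0.
\]

Suppose $\gamma^r=-1$. Let $\Delta$ and $\tilde\Delta=\mu\Delta$ be the increments of $H$ and $\tilde H$ between two distinct values of $x_0$. They are nonzero by (A3). The last display gives $2\mu\Delta'+\mu'\Delta=0$, so $\Delta\tilde\Delta=\mu\Delta^2$ is a nonzero constant in $x_r$. This is impossible, because both increments tend to zero as $x_r\to\infty$.

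Hence $\gamma^r=1$. As $H$ varies with $x_0$, we get $\mu'=\nu'=0$. Both $H$ and $\tilde H$ increase from $0$ to $1$ in $x_r$, so $\mu=1$ and $\nu=0$. \qed

\subsection*{Proof of Theorem~\ref{thm:generic}}

Linear models with small nonzero slopes and Gaussian errors belong to the set. Let $H$ be any member, and let $h\in C^2$ satisfy
\[
|h|<\tfrac12\min(H,1-H),\qquad|\nabla h|<\delta\min(|H_0|,H_r,|H_p|).
\]
For small $\delta$, the function $H+h$ increases from $0$ to $1$ in $x_r$ with positive derivative. Its gradient is bounded, and its tails are at most $3/2$ times those of $H$. Its slopes differ uniformly by $O(\delta)$ from those of $H$, and the outermost ones do not vanish. So (A1)--(A3) and full support persist, and the set is open.

Fix a rational $m$ and a rational grid of values of $(x_0,x_p)$. Below, grid indices are cyclic.

On a $(p+1)\times(p+1)$ grid, \eqref{R1} is a linear system in $w$ and the values of $\xi,\eta$. Consider the following formal choice of the gradients. At the cells $(i,i)$ only $H_0$ is nonzero. At the cells $(i,i+1)$ only $H_p$ is nonzero. For each $1\leq j<p$, at one further cell only $H_j$ is nonzero. The system then has full column rank.

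On a $4\times4$ grid, \eqref{R2} has 16 unknowns. Among $H_{0p},H_0,H_p$, let only $H_{0p}$ be nonzero at the cells $(i,i)$ and $(i,i+1)$, only $H_0$ at $(i,i+2)$, and only $H_p$ at $(i,i+3)$. The system then has only the trivial solutions, so its rank is 15.

In each case, therefore, a minor of the required size is a nonzero polynomial in the derivatives of $H$ at the grid points. Small multiples of finitely many bump functions move these derivatives freely. So the minor is nonzero on an open dense set of models. The Whitney topology has the Baire property (Hirsch, 1976, Section 2.4), and we intersect over all rational middles and grids. On the intersection (A4) holds. So does (A5), because a continuous solution that is trivial on every rational grid is trivial. \qed

\subsection*{Proof of Theorem~\ref{thm:linear}}

Fix $u^*\in(0,1)$ and put $y^*:=c(u^*)/(1-\sum_{j\neq r}\theta_j(u^*))$. By Theorem~\ref{thm:density}, $f_{p+1}>0$ on $J^{p+1}$ for a small interval $J$ around $y^*$. Set $\theta_r:=-1$. On $\Omega$, with $u=H(x)$,
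\begin{equation}
c(u)+\sum_{j=0}^p\theta_j(u)x_j=0,\qquad H_j=-\theta_j(u)H_r. \label{level}
\end{equation}

\emph{Step 1: the first rank condition.} We show that, for any $m\in J^{p-1}$, equation \eqref{R1} has no solution with $w\neq0$ on any open rectangle in $J^2$. A solution satisfies
\[
\xi(x_0)\theta_0(u)+\sum_{j=1}^{p-1}w_j\theta_j(u)+\eta(x_p)\theta_p(u)=0.
\]
Solving for $\xi$ or for $\eta$ shows that both are $C^1$. Differentiate in the direction $(\theta_p,-\theta_0)$ of the $(x_0,x_p)$ plane, along which $u$ is constant. This gives $\xi'(x_0)=\eta'(x_p)$, so $\xi=\lambda x_0+w_0$ and $\eta=\lambda x_p+w_p$. Subtracting $\lambda$ times the first equation in \eqref{level} yields
\[
-\lambda c+w_0\theta_0+w_p\theta_p+\sum_{j=1}^{p-1}(w_j-\lambda m_j)\theta_j=0
\]
on an interval of values of $u$. By (A6), $\lambda=0$ and $w=0$. Thus \eqref{standing} holds, and the lemmas give (i), (ii) and \eqref{gauge}.

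\emph{Step 2: $\gamma\equiv1$ when $\tilde Q$ is linear.} By \eqref{gauge},
\[
\tilde\theta_p(\tilde H)=\theta_p(H)\,\gamma_r\cdots\gamma_{p-1},\qquad
\tilde\theta_0(\tilde H)=\theta_0(H)/(\gamma_0\cdots\gamma_{r-1}).
\]
Put $A:=(\theta_0'/\theta_0)(H)$ and $B:=(\theta_p'/\theta_p)(H)$. By (A6), the functions $A$, $B$ and all $H_j$ are nonzero on a dense open subset of $J^{p+1}$.

The logarithmic derivative of the first identity in $x_0$ gives $(\tilde\theta_p'/\tilde\theta_p)(\tilde H)=B/\mu_0$. That of the second in $x_p$ gives $(\tilde\theta_0'/\tilde\theta_0)(\tilde H)=A/\mu_p$. The logarithmic derivatives in $x_j$ then read
\begin{align}
B\,(\mu_j/\mu_0-1)H_j&=\partial_j\log|\gamma_r\cdots\gamma_{p-1}|=:\eta_j,\label{eqB}\\
A\,(\mu_j/\mu_p-1)H_j&=-\partial_j\log|\gamma_0\cdots\gamma_{r-1}|=:\xi_j.\label{eqA}
\end{align}
If $r\geq2$, then $\eta_1=0$ and \eqref{eqB} gives $\gamma\equiv1$. If $s\geq2$, then $\xi_{p-1}=0$ and \eqref{eqA} gives the same.

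Let $r=s=1$, so that $\xi_j$ depends on $(x_0,x_1)$ and $\eta_j$ on $(x_1,x_2)$. Suppose $\gamma\not\equiv1$, and take an open box on which $\gamma_0\neq1$ and $AB\neq0$. By \eqref{eqB}, $\eta_1\neq0$ there. We can therefore shrink the box so that also $\gamma_1\neq1$.

If $\gamma_0\gamma_1\equiv1$ on the box, then $\xi_1=\eta_1$, and the two equations with $j=1$ give $A=B$. So $\theta_0$ and $\theta_2$ are proportional on an interval, contrary to (A6). Otherwise shrink the box so that $\gamma_0\gamma_1\neq1$. Then $\xi_0\eta_2\neq0$ and
\[
\frac{\xi_1}{\xi_0}\frac{H_0}{H_1}+\frac{\eta_1}{\eta_2}\frac{H_2}{H_1}
=\frac{\gamma_0(1-\gamma_1)}{1-\gamma_0\gamma_1}+\frac{1-\gamma_0}{1-\gamma_0\gamma_1}=1,
\]
contrary to Step~1. Hence $\gamma\equiv1$ in all cases.

\emph{Step 3: the coefficient functions.} Let $h(y):=H(y,\dots,y)$, and define $\tilde h$ likewise. At constant windows \eqref{gauge} now gives $\mu_j=1$ for all $j$. So $\tilde h'=h'$ and $\tilde\theta_j(\tilde h)=\theta_j(h)$ near $y^*$, and $\tilde c(\tilde h)=c(h)$ by \eqref{level}. As $u^*$ runs through $(0,1)$, the point $y^*$ runs through an interval, with $h(y^*)=u^*$. On this interval $\tilde h-h$ is constant and $0<\tilde h<1$, so the constant is zero. Thus $\tilde c=c$ and $\tilde\theta_j=\theta_j$. \qed

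\subsection*{Proof of Theorem~\ref{thm:additive}}

Apply Lemma~\ref{lem:rigid} with $J=\R$. The orders agree, both error densities are positive and $C^1$, and the slopes satisfy $\tilde g_j=(\mu_j/\mu_r)g_j$. The slopes do not depend on $x_r$. Taking $j=p$ shows that $\gamma$ is free of its first argument, and taking $j=0$ shows that it is free of its second. So $\gamma$ is constant and $\tilde g_j=\gamma^{j-r}g_j$. Equality of mixed derivatives gives $(\gamma^i-\gamma^j)g_{ij}=0$.

If $\gamma=1$, then $\tilde g-g$ is constant. The law of $y_t-g$ determines the error distribution, so $\tilde Q=Q$. We exclude the other cases.

If $\gamma^p\neq1$, then $g_{0p}=0$, and the relation $H_0/g_0+H_r=0$ contradicts (A4). This leaves $\gamma=-1$ with $p$ even. If $p\geq4$, choose an odd $j\neq r$. Then $g_{0j}=g_{pj}=0$, and $H_j+g_jH_r=0$ contradicts (A4).

Finally let $\gamma=-1$ and $p=2$. Write the window as $(x,y,z)$ and normalize $\tilde g=-g$. With $K:=\log k$, \eqref{gauge} gives
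\[
\log\tilde F'(y+g)-\log F'(y-g)=K(x,y)-K(y,z).
\]
For $v$ in the range of $g$, an open interval, put
\[
\psi(y,v):=(\log\tilde F')'(y+v)+(\log F')'(y-v).
\]
Further derivatives are taken in the sense of distributions. The function $\psi$ is not free of $y$. Otherwise the two log-densities would have constant second derivatives adding up to zero, and one density would not be integrable.

With $K_1,K_2$ the partial derivatives of $K$, we have
\[
\psi(y,g)\,g_x=K_1(x,y),\qquad\psi(y,g)\,g_z=-K_2(y,z).
\]
Since $g_xg_z\neq0$, for each $y$ the function $\psi(y,\cdot)$ vanishes either everywhere or nowhere. Choose $y_0$ such that $q:=\psi(y_0,\cdot)$ has no zero. The ratio $\psi(y,g)/q(g)$ is free of $z$ and free of $x$. Hence $\psi(y,v)=\chi(y)q(v)$ with $\chi$ nonconstant. As $\psi_{yy}=\psi_{vv}$, there is a constant $\omega$ with $\chi''=\omega\chi$ and $q''=\omega q$.

Put $A(x):=q(g)g_x$ and $B(z):=q(g)g_z$. Then $K_1(x,y)=\chi(y)A(x)$ and $K_2(x,y)=-\chi(x)B(y)$. Equality of mixed derivatives gives $\chi'=\lambda A=-\lambda B$ for a constant $\lambda\neq0$. It follows that $g(x,x)$ is constant. So $\chi'(x)$ is a nonzero constant times $g_x(x,x)$, which is bounded by (A2) and has no zero by (A3). This forces $\omega=0$.

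Therefore $A=-B$ is constant and $q$ is affine. A primitive of $q$, evaluated at $g(x,z)$, equals $A\cdot(x-z)$ plus a constant. It is a polynomial of degree at most two that takes all real values, so it is affine. Then $g$ is affine, which contradicts (A4). \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Breidt, F.J., Davis, R.A., Lii, K.-S. and Rosenblatt, M. (1991). Maximum likelihood estimation for noncausal autoregressive processes. \emph{Journal of Multivariate Analysis} 36.
\item Fulton, W. and Harris, J. (1991). \emph{Representation Theory: A First Course}. Springer.
\item Gouri\'eroux, C. and Jasiak, J. (2022). Nonlinear fore(back)casting and innovation filtering for causal-noncausal VAR models. arXiv:2205.09922.
\item Gouri\'eroux, C. and Jasiak, J. (2023). Generalized covariance estimator. \emph{Journal of Business \& Economic Statistics} 41.
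\item Gouri\'eroux, C. and Zako\"ian, J.-M. (2015). On uniqueness of moving average representations of heavy-tailed stationary processes. \emph{Journal of Time Series Analysis} 36.
\item Hecq, A. and Sun, L. (2019). Identification of noncausal models by quantile autoregressions. arXiv:1904.05952.
\item Hirsch, M.W. (1976). \emph{Differential Topology}. Springer.
\item Ito, H., Amari, S. and Kobayashi, K. (1992). Identifiability of hidden Markov information sources and their minimum degrees of freedom. \emph{IEEE Transactions on Information Theory} 38.
\item Jacobson, N. (1962). \emph{Lie Algebras}. Interscience.
\item Jin, W. (2023). Quantile autoregression-based non-causality testing. arXiv:2301.02937.
\item Koenker, R. and Xiao, Z. (2006). Quantile autoregression. \emph{Journal of the American Statistical Association} 101.
\item Lanne, M. and Saikkonen, P. (2011). Noncausal autoregressions for economic time series. \emph{Journal of Time Series Econometrics} 3.
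\item Matzkin, R.L. (2008). Identification in nonparametric simultaneous equations models. \emph{Econometrica} 76.
\item Mooij, J.M., Janzing, D., Heskes, T. and Sch\"olkopf, B. (2011). On causal discovery with cyclic additive noise models. \emph{Advances in Neural Information Processing Systems} 24.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics} 33.
\item Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics} 23.
\item Sch\"utzenberger, M.P. (1961). On the definition of a family of automata. \emph{Information and Control} 4.
\item Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. \emph{Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence}.
\item Velasco, C. (2022). Estimation of time series models using residuals dependence measures. \emph{Annals of Statistics} 50.
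\item Yamabe, H. (1950). On an arcwise connected subgroup of a Lie group. \emph{Osaka Mathematical Journal} 2.
\item Zheng, Y., Ng, I. and Zhang, K. (2022). On the identifiability of nonlinear ICA: sparsity and beyond. \emph{Advances in Neural Information Processing Systems} 35.
\end{list}

\end{document}
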